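# Precision Limits of Markov Approximation for Combinatorial Network Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation solves a network optimization problem with a time-reversible Markov chain whose stationary distribution favors good configurations. In a distributed implementation, users err in different ways and reversibility is lost. We study the worst-case cost of such errors, uniformly in the network size. We assume bounded pairwise utilities, single-user moves, a fixed and sufficiently large number of states per user, and errors of size $\delta$ that may depend on the configuration. Call a design local if its rates differ by a factor $e^{O(\beta)}$, where $\beta$ is the log–sum–exp parameter. On lattices of dimension $d\ge2$, every local design has a worst-case per-user optimality gap of order**

$$\min\Big\{1,\ \frac1\beta+\Big(\frac{\beta}{\log(1/\delta)}\Big)^{1/(d-1)}\Big\}.$$

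**Guaranteeing a gap $\epsilon$ therefore takes $\Theta(\epsilon^{-d})$ bits of precision. On general networks of maximum degree four, no precision independent of the network size suffices. We also give a nonlocal design, with the same moves and the same error-free stationary distribution, that needs only $O(\log(1/\epsilon))$ bits on lattices. Its messages travel a distance $O(1/\epsilon)$.**

***Index Terms*—Detailed balance, distributed algorithms, Markov approximation, measurement errors, perturbation of Markov chains.**

## I. Introduction

Many distributed network algorithms derive their guarantees from detailed balance. Two examples are:

1) CSMA scheduling, where back-off rates are chosen so that heavy independent sets are active most of the time.
2) Channel and path selection, where users leave their current choices at rates computed from measured performance.

Chen, Liew, Shao, and Kai [1] unified such algorithms under the name Markov approximation. For a utility $x$ on a configuration set $\mathcal F$, one builds a reversible chain with stationary distribution proportional to $e^{\beta x}$. Its mean utility is within $\beta^{-1}\log|\mathcal F|$ of the optimum. Many chains have this stationary distribution, and the designer picks one that needs little communication.

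The rates of a real implementation are inexact. The analysis in [1, Theorem 4], following [2], treats measurement errors that all users share through a broadcast. Such errors merely change the function being optimized, and their effect is mild. Without the broadcast, two users may hold slightly different values for the same utility. The perturbed chain then need not be reversible for any distribution.

How accurately must users agree for the guarantee to survive? Does a larger $\beta$ still help? Are designs with the same stationary distribution equally reliable?

We answer these questions for pairwise utilities and single-user moves. Precision $\delta$ is counted as $\log_2(1/\delta)$ bits. The first two results assume a sufficiently large fixed number of states per user, and allow errors that depend on the configuration.

1) On lattices of dimension $d\ge2$, we determine the worst-case gap of every local design up to constant factors, for all $\beta\ge1$ and $\delta\le1/2$ (Theorem 2). A per-user gap $\epsilon$ costs $\Theta(\epsilon^{-d})$ bits.
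2) For every $\delta>0$, there are networks of maximum degree four on which errors of size $\delta$ force a constant per-user gap, whatever $\beta$ is. A design can escape only if the ratio of its rates is exponential in the network size (Theorem 3).
3) For Glauber dynamics on a line of $N$ users with $\beta$ at least a constant times $N$, an error of $2^{-N}$ in one user's copy of one utility table can cost a constant amount of total utility (Theorem 4).
4) A clustered version of the Wait-and-Hop algorithm of [1] removes the amplification. Its gap bound is linear in $\delta$ (Theorem 5).

Section II sets up the model and states two general bounds. Sections III–V treat three kinds of networks. Section VI gives the tolerant design and discusses earlier work. The longer proofs are in the Appendix.

## II. Markov Approximation With Inconsistent Errors

### A. Settings

There are $N$ users on a graph with edge set $E$ and maximum degree $\Delta$. Each user has $m\ge2$ states, and $\mathcal F$ consists of all $m^N$ configurations. The utility is

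$$x(f)=\sum_{rs\in E}x_{rs}(f_r,f_s),\qquad 0\le x_{rs}\le1 .$$

Fix $\beta\ge1$ and let $p_f^*\propto e^{\beta x(f)}$. The log–sum–exp bound [1, Sec. II] gives

$$\mathbb E_{p^*}x\ \ge\ \max x-\beta^{-1}\log|\mathcal F|. \tag{1}$$

A *design* is a set of rates $q_{f,f'}$ that are positive exactly when $f$ and $f'$ differ at one user, and that satisfy $p_f^*q_{f,f'}=p^*_{f'}q_{f',f}$. Its *spread* is

$$\Lambda=\log(q_{\max}/q_{\min}),$$

where the extremes are over positive rates. A design is *$\kappa$-local* if $\Lambda\le\kappa\beta$.

For example, let $x^r$ be the utility of the edges at user $r$. The local form of option OPT1 of [1] lets $r$ move at rate

$$q_{f,f'}=\alpha\, e^{-\beta x^r(f)}, \tag{2}$$

where $\alpha>0$. This design is $2\Delta$-local. So are OPT3 and OPT4 of [1], the Metropolis chain, and Glauber dynamics. In Glauber dynamics, each user resamples its state at rate one from its conditional distribution under $p^*$.

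*Errors of size $\delta$* replace the rates by

$$\bar q_{f,f'}=q_{f,f'}\,e^{-\beta\xi(f,f')},\qquad |\xi(f,f')|\le\delta. \tag{3}$$

We call them *user errors* if $\xi(f,f')=\xi_r(f)$, where $r$ is the moving user. Under (2), this means that $r$ measures $x^r(f)+\xi_r(f)$. Under any design, it means that the timer of $r$ runs at a slightly wrong, state-dependent speed.

Let $\bar p$ be the stationary distribution of (3). We study

$$\operatorname{gap}=\frac1N\big(\max x-\mathbb E_{\bar p}\,x\big).$$

Two elementary facts serve as benchmarks. First, suppose both ends of each edge use the same inexact table, with entries within $\delta$ of the true ones. Applying (1) to these tables bounds the gap by $\beta^{-1}\log m+\Delta\delta$.

Second, consider a single edge with utility $1/\beta$ at one configuration and zero at all others. Even without errors,

$$\operatorname{gap}\ge \frac1{4\beta}. \tag{4}$$

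### B. An Upper Bound

A graph has *cutwidth* at most $w$ if its vertices can be ordered so that at most $w$ edges leave each initial segment.

*Proposition 1:* Suppose the users are partitioned into clusters of size at most $n$. Suppose each cluster induces a graph of cutwidth at most $w$, and at most $\rho N$ edges join different clusters. For every design and all errors of size $\delta$,

$$\operatorname{gap}\le 3\rho+\frac{\log m}{\beta}+\sqrt{2m}\,\Delta n\,(e^{\beta\delta}-1)\,e^{\beta w+\Lambda/2}. \tag{5}$$

The proof is in Appendix A. The last term of (5) multiplies the error by a factor exponential in $\beta w$. We show next that amplification of this kind does occur.

### C. A Lower Bound

A *block* is a connected graph on $n$ vertices with two disjoint lists $P^-,P^+$ of $\ell\ge2$ vertices each, called ports. With $P=P^-\cup P^+$, we require:

- **B1:** The cutwidth is at most $3\ell$.
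- **B2:** If a vertex set $A$ has $|A\cap P|\le\ell$, then at least $|A\cap P|/8$ edges leave $A$.

A *pipe* consists of $K$ copies of a block. The $j$th port of $P^+$ in each copy is joined to the $j$th port of $P^-$ in the next copy. Thus $N=Kn$.

On the pipe we place a synchronization problem. The state of a user is a phase in $\{0,1/m,\dots,(m-1)/m\}\subset\mathbb R/\mathbb Z$. Write $\|t\|$ for the distance from $t$ to the nearest integer. An edge with phase difference $t$ has cost

$$\|t\|(1-\|t\|)\ \text{ inside a block},\qquad \|t\|^2/\sqrt m\ \text{ between blocks}. \tag{6}$$

Its utility is one minus its cost. A configuration is optimal exactly when all phases agree.

*Theorem 1:* There is an absolute constant $m_0$ such that, for each $m\ge m_0$, there are $C_m,c_m>0$ with the following property. Let $0<\delta\le1/2$, and take a pipe with $K=2\lceil1/\delta\rceil$. For every design satisfying

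$$\beta\ell\ \ge\ C_m\max\{n,\ \log(1/\delta),\ \Lambda\}, \tag{7}$$

there are user errors of size $\delta$ for which $\operatorname{gap}\ge c_m\ell/n$.

The proof is in Appendix B.

*Remarks:* (i) The errors turn one half of the pipe very gently forward and the other half backward. The torque accumulates along the pipe until a constant fraction of neighboring blocks are out of step. To release it, one block must slip a full turn against its neighbor. Condition (7) makes such slips too rare to help.

(ii) The proof first constructs explicit errors that depend only on the user's own block and vary periodically in time. They give the same bound for the long-run average utility. It then converts them to time-invariant errors, which may depend on the whole pipe.

## III. Case 1: Lattice and Planar Networks

Fix $d\ge2$, $m\ge m_0$, and $\kappa$. Suppose a $\kappa$-local design has been chosen for every problem on a finite subgraph of $\mathbb Z^d$ and every $\beta$. Let $G_d(\beta,\delta)$ be the supremum of the gap over these problems and over errors of size $\delta$.

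*Theorem 2:* For all $\beta\ge1$ and $0<\delta\le1/2$,

$$G_d(\beta,\delta)=\Theta\left(\min\Big\{1,\ \frac1\beta+\Big(\frac\beta{\log(1/\delta)}\Big)^{1/(d-1)}\Big\}\right). \tag{8}$$

The constants depend only on $d,m,\kappa$, and user errors suffice for the lower bound. In particular,

$$\inf_{\beta\ge1}G_d(\beta,\delta)=\Theta\big((\log(1/\delta))^{-1/d}\big).$$

The statements for $d=2$ also hold for planar graphs of any fixed maximum degree $\Delta\ge4$, with constants that also depend on $\Delta$.

We first check that cubes are blocks.

*Lemma 1:* For $L\ge2$, the cube $\{1,\dots,L\}^d$ with two opposite faces as ports is a block, with $n=L^d$ and $\ell=L^{d-1}$.

*Proof:* The lexicographic order has cutwidth at most $1+L+\dots+L^{d-1}\le2\ell$.

For B2, route each ordered pair of ports as follows. Travel perpendicular to the two faces to a uniformly random cross-section. There, correct the other coordinates one at a time. Then travel to the target.

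An edge perpendicular to the faces carries at most $8\ell$ routes. Any other edge carries at most $4(L^d/2)/L=2\ell$ routes in expectation. A set $A$ with $|A\cap P|\le\ell$ separates at least $2\ell|A\cap P|$ ordered pairs. Hence at least $|A\cap P|/4$ edges leave it. ■

*Proof of Theorem 2:* Write $b=\log(1/\delta)$.

For the upper bound, let $L$ be the largest positive integer with $(5+\kappa)\beta L^{d-1}\le b$. If none exists, the trivial bound $\operatorname{gap}\le d$ suffices. Otherwise, some translate of the tiling by cubes of side $L$ cuts at most $dN/L$ edges. Apply (5) with $n=L^d$ and $w=2L^{d-1}$.

Since $\beta\le b$, we have $e^{\beta\delta}-1\le2\beta\delta$. Also $\beta L^{d+1}\le(\beta L^{d-1})^3\le e^{3\beta L^{d-1}}$. The last term of (5) is therefore

$$O\big(L^{-1}\delta\,e^{(5+\kappa)\beta L^{d-1}}\big)=O(1/L).$$

By maximality, $1/L=O((\beta/b)^{1/(d-1)})$.

For the lower bound, let $L\ge2$ be the smallest integer with $L^{d-1}\ge C_m\max\{b/\beta,\kappa\}$. Then $1/L=\Omega(\min\{1,(\beta/b)^{1/(d-1)}\})$. A pipe of cubes is a box in $\mathbb Z^d$. If $\beta\ge C_mL$, Theorem 1 gives a gap of at least $c_m/L$. If $\beta<C_mL$, then (4) gives a gap of at least $1/(4C_mL)$. Together with (4), this proves (8). The two terms of (8) balance when $\beta$ is of order $b^{1/d}$.

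Finally, a planar graph on $k$ vertices can be split into components of size at most $2k/3$ by deleting $O(\sqrt k)$ vertices. Recursive splitting gives clusters of size at most $L^2$ with $\rho=O(\Delta/L)$ [3]. Continuing the recursion inside each cluster gives $w=O(\Delta L)$. The upper bound follows as before, and the lower-bound networks for $d=2$ are planar. ■

*Remarks:* (i) A gap $\epsilon$ can be guaranteed on all lattice networks with $\Theta(\epsilon^{-d})$ bits, and no fewer. With shared tables, $O(\log(1/\epsilon))$ bits are enough.

(ii) The best $\beta$ is finite even if convergence time is of no concern. When $\beta$ reaches the order of $\log(1/\delta)$, the worst-case gap is again a constant.

## IV. Case 2: General Networks of Bounded Degree

In a lattice, a large block has few ports relative to its size. Expanders remove this limitation.

*Theorem 3:* For each $m\ge m_0$ there is $c>0$ with the following property. For every $0<\delta\le1/2$, there are problems on arbitrarily large networks of maximum degree four such that, for every $\beta\ge1$ and every design with

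$$\Lambda\le c\,\beta\delta N,$$

some user errors of size $\delta$ give $\operatorname{gap}\ge c$.

*Proof:* For every large even $n$, there is a cubic graph on $n$ vertices in which at least $|A|/8$ edges leave each set $A$ with $|A|\le n/2$ [4]. Split its vertices into two lists of ports. This gives a block with $\ell=n/2$, because it has only $3\ell$ edges.

Take $n\ge\log(1/\delta)$ and form the pipe of Theorem 1. Its maximum degree is four, and $\ell\ge\delta N/8$. If $\beta\ge2C_m$ and $c\le1/(8C_m)$, then (7) holds and the gap can be made at least $c_m/2$.

If $\beta<2C_m$, use no errors. Given all other phases, a user takes each phase with probability at least $e^{-8C_m}/m$. Every edge inside a block therefore has mean cost bounded below by a positive constant depending only on $m$. ■

*Remark:* The constant $c$ does not depend on $\delta$. Every $\kappa$-local design meets the condition on $\Lambda$ once $N$ is large.

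## V. Case 3: One Erring User on a Line

The preceding lower bounds use at least $1/\delta$ users, and their errors depend on more than a user's neighbors. An exponential precision requirement appears without either feature.

*Theorem 4:* Fix $m\ge7$. There are $C,c>0$ such that, for each $N\ge2$, some problem on a path of $N$ users has the following property. The users run Glauber dynamics, and all but the first use exact utilities. The first uses a fixed table for its single edge that is wrong by at most $2^{-N}$. Then $\operatorname{gap}\ge c/N$ for every $\beta\ge CN$.

The proof is in Appendix C. The network is a train of gears, each of which doubles the torque it receives.

*Remark:* For $\delta\le1/4$, take $N=\lceil\log_2(1/\delta)\rceil$, and use (4) when $\beta<CN$. The worst-case gap is then $\Omega(1/\log(1/\delta))$ for every $\beta$. So Glauber dynamics needs $\Omega(1/\epsilon)$ bits even against this restricted kind of error.

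## VI. A Design That Tolerates Errors

### A. Clustered Wait-and-Hop

Partition the users into clusters. For a cluster $B$, let $x^B$ be the utility of the edges with at least one end in $B$. Each user of $B$ moves to each of its other states at rate

$$q_{f,f'}=\alpha\,e^{-\beta x^B(f)}. \tag{9}$$

Such a move leaves $x-x^B$ unchanged, so (9) satisfies detailed balance for $p^*$. Clusters of size one give (2). A single cluster gives the Wait-and-Hop algorithm of [1].

*Theorem 5:* Suppose the clusters have size at most $n$, and at most $\rho N$ edges join different clusters. Run (9) with any errors of size $\delta$, from any initial configuration, for a time $T\ge\alpha^{-1}e^{\beta\Delta n}$. The expected time-average utility is at least

$$\max x-N\Big(2\rho+2\delta+\frac{\log(2em)}\beta\Big).$$

The same bound holds in stationarity.

*Proof:* Let $\mathbb E$ denote expectation under the time-averaged law. Fix a cluster $B$ with $k$ users. For each state $y$ of the cluster, put

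$$\nu(y)=\mathbb E\big[e^{-\beta x^B(f)}\mathbf 1\{f_B=y\}\big].$$

The number of entries into $y$ exceeds the number of exits by at most one. Writing $y'\sim y$ for states that differ at one user, we get

$$\alpha e^{-\beta\delta}\sum_{y'\sim y}\nu(y')\le\alpha e^{\beta\delta}k(m-1)\nu(y)+\frac1T .$$

Let $S$ be the transition matrix that gives a uniformly random user of $B$ a uniformly random state. The last inequality implies

$$\nu\ge e^{-2\beta\delta}S\nu-\frac1{\alpha Tkm}.$$

Iterate this $k$ times. Every entry of $S^k$ is at least $k!/(km)^k\ge(em)^{-k}$, so for every $y$,

$$\nu(y)+\frac1{\alpha T}\ \ge\ e^{-2\beta\delta k}(em)^{-k}\,\mathbb E\,e^{-\beta x^B}.$$

Let $f^*$ be optimal, and let $x^B_{\rm in}$ be the utility of the edges inside $B$. At $y=f_B^*$, the left side is at most $2\exp(-\beta x^B_{\rm in}(f^*))$. Jensen's inequality gives

$$\mathbb E\,x^B\ge x^B_{\rm in}(f^*)-2\delta k-\frac{k\log(2em)}\beta .$$

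Sum over $B$, using $\sum_Bx^B\le x+\rho N$ and $\sum_Bx^B_{\rm in}\ge x-\rho N$. The stationary bound follows as $T\to\infty$. ■

On $\mathbb Z^d$, use cubes of side $\lceil1/\epsilon\rceil$, with $\beta=\epsilon^{-1}\log(2em)$ and $\delta=\epsilon$. The gap is $O(\epsilon)$ after a time independent of $N$. It suffices that each user knows each term of $x^B$ to within $\epsilon^{d+1}$, and the users' estimates need not agree. Thus $O(\log(1/\epsilon))$ bits are enough.

On a general network of bounded degree, a single cluster has $\rho=0$ and spread $O(\beta N)$. For fixed $\delta$, Theorem 3 shows that this order of spread is necessary for a small worst-case gap.

### B. Discussions

Our results differ from earlier perturbation bounds in the following ways.

First, the analyses in [1] and [2] retain a product-form stationary distribution. Theorems 2–4 concern errors that destroy this form.

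Second, general bounds multiply the error by the number of states [5] or by a mixing time [6]. The closest result is that of Candogan, Ozdaglar, and Parrilo [7] on near-potential games. Their bound on the loss of logit dynamics as $\beta\to\infty$ is of order $\delta|\mathcal F|$. Theorem 4 shows that a factor exponential in $N$ is unavoidable there, even on a path. Better bounds for Gibbs samplers are known under decay of correlations [8], [9], which we do not assume. Azar *et al.* [10] studied how a controller can bias a random walk on a graph.

Third, several of our tools come from elsewhere. Proposition 1 combines the entropy method of Holley [11], developed algorithmically by Liu *et al.* [12], with the cutwidth bound of [13]. For error-free Metropolis chains on minor-free graphs, see [14]. The picture behind Theorem 1 is that of phase slips in thin superconductors [15]. Replacing a time-varying control by a stationary one is standard for Markov decision processes [16].

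## VII. Conclusion

Designs with the same stationary distribution can have very different precision requirements. In the worst case, local designs need $\Theta(\epsilon^{-d})$ bits on $d$-dimensional lattices, and no fixed number of bits suffices on general networks of bounded degree. On lattices, sharing measurements within clusters reduces the requirement to $O(\log(1/\epsilon))$ bits.

Our constant $m_0$ is large, and our examples are not CSMA networks. It remains open whether (8) holds for CSMA. It is also open whether (8) holds when each error must be a fixed function of a user's immediate neighborhood.

## Appendix

### A. Proof of Proposition 1

Put $g=\sqrt{\bar p/p^*}$, $\eta=e^{\beta\delta}-1$, and

$$\mathcal E=\tfrac12\sum_{f,f'}p_f^*q_{f,f'}\,(g(f')-g(f))^2 .$$

Stationarity, the inequality $\log t\le t-1$, and Cauchy–Schwarz give

$$\begin{aligned}0=\sum_{f,f'}\bar p_f\bar q_{f,f'}\log\frac{g(f')}{g(f)}&\le\sum_{f,f'}p_f^*\bar q_{f,f'}\,g(f)\,(g(f')-g(f))\\&\le-\mathcal E+\eta\sqrt{2\mathcal E\,Nm\,q_{\max}} .\end{aligned}$$

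Hence

$$\mathcal E\le2\eta^2Nm\,q_{\max}. \tag{10}$$

Fix a cluster $B$. Let $\mathcal E_B$ be the part of $\mathcal E$ due to moves in $B$. Let $\mathbb E_B$ be conditional expectation under $p^*$ given the states outside $B$. Norms below are taken under $p^*$.

Given the outside states, draw two independent states $y,y'$ of $B$ from the conditional law. Change $y$ into $y'$ one user at a time, in the cutwidth order. Exchanging initial segments of $y$ and $y'$ is a bijection on pairs, and it changes their total utility by at most $2w$. So the law of each intermediate state is at most $e^{2\beta w}$ times the conditional law. Cauchy–Schwarz over the at most $n$ steps yields

$$\|g-\mathbb E_Bg\|_2^2\le n\,e^{2\beta w}\,\mathcal E_B/q_{\min}. \tag{11}$$

Let $\bar p^B$ be obtained from $\bar p$ by resampling $B$ from its conditional law under $p^*$. Its density is $\mathbb E_Bg^2$. Since $\|g\|_2=1$,

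$$\|g^2-\mathbb E_Bg^2\|_1\le2\|g^2-(\mathbb E_Bg)^2\|_1\le4\|g-\mathbb E_Bg\|_2 .$$

The utility $x^B_{\rm in}$ of the edges inside $B$ lies in $[0,\Delta|B|/2]$. Its means under $\bar p$ and $\bar p^B$ therefore differ by at most $\Delta|B|\,\|g-\mathbb E_Bg\|_2$. By (10), (11), and $\sum_B|B|^2\le nN$, these differences sum to at most $N$ times the last term of (5).

Let $f^*$ be optimal, and let $\partial B$ be the set of edges leaving $B$. Applying (1) to the conditional law gives

$$\mathbb E_{\bar p^B}\,x^B_{\rm in}\ge x^B_{\rm in}(f^*)-|\partial B|-\frac{|B|\log m}\beta .$$

Sum over $B$, using $\sum_B|\partial B|\le2\rho N$ and $x-\rho N\le\sum_Bx^B_{\rm in}\le x$. ■

### B. Proof of Theorem 1

Assume $m\ge256$, and rescale time so that $q_{\max}=1$. Put

$$\gamma=m^{-1/2},\qquad a=\ell/m,\qquad M=\beta a,\qquad C_m=32m^2\log m .$$

Throughout this proof, **the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute** and do not depend on $m$. By (7),

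$$M\ge32\,mn\log m, \tag{12}$$

and each of $m^n$, $K$, $N$, $\beta$, and $e^\Lambda$ is at most $e^{O(M)}$.

Let $H(f)$ be the total cost. Let $H_i$ be the cost inside block $i$, and $I_i$ the cost between blocks $i$ and $i+1$. To *rotate* a set of users means to add the same phase to all of them.

We will define tilted distributions that relax in time $e^{O(M)}$, while slips have rate only $e^{-\Omega(\sqrt m\,M)}$. We then show that small errors can steer the chain through these distributions.

**Step 1: Synchronizing one block.** For a state $y$ of a single block, write $h(y)$ for its internal cost.

*Lemma 2:* From every block state $y^0$, there is a path of single-user moves to a constant state, with value $c(y^0)$, such that:

a) every $y$ on the path satisfies $h(y)+\gamma\sum_{v\in P}\|y_v-y_v^0\|\le h(y^0)+O(a)$;

b) $\sum_{v\in P}\|c(y^0)-y_v^0\|^2\le16\,h(y^0)$;

c) $\gamma\sum_{v\in P}\|c(y^0)-y_v^0\|\le\frac12h(y^0)+O(a)$.

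The construction commutes with rotations of the block.

*Proof:* Define

$$\Phi(y)=h(y)+\tfrac1{16}\sum_{v\in P}\|y_v-y_v^0\|^2 .$$

Suppose $y$ is not constant. Some nonempty level set $A=\{v:y_v=t\}$ contains at most $\ell$ ports.

On an edge leaving $A$, the phase difference has a representative $s\in[1/m,1-1/m]$. The cost equals $s(1-s)$ on $[0,1]$, so its second difference with step $1/m$ is $-2/m^2$. The function $\|s\|^2=\min_{k\in\mathbb Z}(s-k)^2$ has second difference at most $2/m^2$. By B2 and connectivity,

$$\Phi(y+\mathbf 1_A/m)+\Phi(y-\mathbf 1_A/m)-2\Phi(y)\le\frac2{m^2}\Big(\frac{|A\cap P|}{16}-|\partial A|\Big)<0 .$$

One of the two shifts therefore strictly decreases $\Phi$. Repeating this ends at a constant state with $\Phi\le\Phi(y^0)=h(y^0)$, which proves b).

We must perform each shift one user at a time. Number the vertices in the cutwidth order. Let $D(X)$ be the change in $\Phi$ when only $A\cap X$ is shifted. For disjoint $X$ and $Y$, the quantity $|D(X\cup Y)-D(X)-D(Y)|$ is at most $2/m$ times the number of edges between them.

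Put $S_j=D([1,j])$, so that $S_0=0$ and $S_n<0$. Choose $k$ maximizing $S_k$, and process the vertices in the order $k+1,\dots,n,1,\dots,k$. By B1,

$$D((k,j])\le S_j-S_k+6a\le6a\qquad(j\ge k),$$

$$D((k,n]\cup[1,j])\le S_n-S_k+S_j+12a\le12a\qquad(j\le k).$$

Thus $\Phi\le h(y^0)+12a$ along the whole path. Parts a) and c) follow from $\gamma t\le t^2/32+8\gamma^2$ and $\gamma^2\ell=a$.

Rotations act freely on block states. Make the choices above for one state in each orbit, and rotate them for the others. ■

Write $c_i(f)$ for the constant that Lemma 2 assigns to block $i$ of $f$.

**Step 2: Measuring the twist.** Let $\zeta_i$ be the average of $e^{2\pi\mathrm if_v}$ over the $2\ell$ ports of block $i$. For $1\le i<K$, define

$$u_i=\frac{\arg(\zeta_{i+1}\overline{\zeta_i})}{2\pi}\in\big(-\tfrac12,\tfrac12\big],\qquad s_i=\sqrt{\frac{H_i+H_{i+1}+I_i}{\gamma\ell}},$$

with $\arg0=0$. Call $f$ *good* if $s_i\le1/56$ for all $i$, and *bad* otherwise.

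By Lemma 2b) and $\gamma\le1/16$, the squared distances from the ports of block $i$ to $c_i$ sum to at most $\ell s_i^2$. The same bound holds for block $i+1$, and for the squared phase differences on the edges between the two blocks. Cauchy–Schwarz gives

$$\|c_{i+1}-c_i\|\le3s_i,\qquad|\zeta_j-e^{2\pi\mathrm ic_j}|\le2\pi s_i\quad(j=i,i+1).$$

If $s_i\le1/56$, it follows that $|\zeta_i|,|\zeta_{i+1}|\ge1/2$ and $|u_i|\le7s_i\le1/8$. Since $|u_i|\le1/2$ always, every configuration satisfies

$$|u_i|\le28\,s_i. \tag{13}$$

For $0\le i\le K$ and $0\le\lambda\le1$, define

$$\tau_i=\frac{2a}K\min\{i,K-i\},\qquad\Psi=\sum_{i=1}^{K-1}\tau_iu_i,\qquad V_\lambda=H-\lambda\Psi .$$

Let $\mu_\lambda\propto e^{-\beta V_\lambda}$, so that $\mu_0=p^*$. Each term of $\Psi$ has absolute value at most $a/2$. Each term of $V_\lambda$ involves at most two consecutive blocks and is invariant under their common rotation.

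For a port $r$, let $\Psi_r$ be $\Psi$ computed with the summand of $r$ deleted from its block's $\zeta_i$. For other users, let $\Psi_r=\Psi$. Then $\Psi_r$ does not depend on $f_r$, and $|\Psi-\Psi_r|\le2a$. Define rates for moves of $r$ by

$$Q^\lambda_{f,f'}=q_{f,f'}\exp\big(-\beta\lambda(\Psi(f)-\Psi_r(f))\big). \tag{14}$$

They are reversible for $\mu_\lambda$ and lie between $e^{-O(M)}$ and $e^{O(M)}$.

Suppose $f$ is good and $r$ is a port of block $i$. Let $2\pi\vartheta_r(f)$ be the angle from the reduced sum to $\zeta_i$. The deleted summand has modulus $1/(2\ell)$, so $|\vartheta_r|\le1/(4\ell)\le1/8$. The deletion changes $u_{i-1}$ by $-\vartheta_r$ and $u_i$ by $\vartheta_r$, and neither crosses $\pm1/2$. Hence

$$\Psi-\Psi_r=(\tau_{i-1}-\tau_i)\,\vartheta_r,\qquad|\Psi-\Psi_r|\le\frac1{2mK}\le\delta. \tag{15}$$

This includes the end blocks, because $\tau_0=\tau_K=0$.

Now give each port the error $\lambda(\tau_{i-1}-\tau_i)\vartheta_r(f)$ at every $f$, truncated to $[-\delta,\delta]$. Give other users no error, and call the resulting rates $\bar Q^\lambda$. By (15), **$\bar Q^\lambda$ and $Q^\lambda$ have the same rates out of every good configuration.**

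**Step 3: Properties of the tilted distributions.**

*Lemma 3:* For every $\lambda\in[0,1]$:

a) the spectral gap of $Q^\lambda$ is at least $e^{-O(M)}$;

b) $\mu_\lambda(\text{bad})\le\exp\big(-\sqrt m\,M/6272+O(M)\big)$;

c) if $\lambda\ge1/2$, then $H=\Omega(K\ell\,m^{-5/2})$ with $\mu_\lambda$-probability at least $1/2$.

*Proof:* Write $V=V_\lambda$ and $\mu=\mu_\lambda$. We use three kinds of maps, each realized by a path of single-user moves.

- $F_i$ makes block $i$ constant, along the path of Lemma 2 with loops erased.
- $R_i$ is defined when blocks $i$ and $i+1$ are constant. It rotates blocks $1,\dots,i$ in the shorter direction until those two blocks agree.
- A global rotation rotates all users by a given phase.

Rotations are performed in sweeps of size $1/m$, block by block, in the cutwidth order.

Along each path, $V$ exceeds its initial value by at most $O(a)$. For $F_i$, the bound on $H$ follows from Lemma 2a), since costs between blocks are $\gamma$-Lipschitz. During a sweep, at most $5\ell$ edges have exactly one rotated end, so $H$ changes by at most $5a$. A completed sweep does not increase $H$. In all cases, only $O(1)$ terms of $\Psi$ differ from their initial values at any moment.

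Each path has length at most $\max\{m^n,mN\}=e^{O(M)}$. For a fixed map, at most $e^{O(M)}$ paths visit a given configuration. Indeed, the starting point is determined by that configuration together with either the original state of one block, or the direction and step number of the rotation.

Two facts follow for each map $S$. First, $S$ sends a law bounded by $e^{O(M)}\mu$ to another such law. Second, by Cauchy–Schwarz, every function $\phi$ satisfies

$$\sum_f\mu(f)\big(\phi(f)-\phi(Sf)\big)^2\le e^{O(M)}\,\mathcal D(\phi). \tag{16}$$

Here the sum is over the domain of $S$, and $\mathcal D(\phi)=\frac12\sum\mu(f)Q^\lambda_{f,f'}(\phi(f)-\phi(f'))^2$.

a) Draw $f$ and $f'$ independently from $\mu$. Define $z_i=z_i(f,f')$ as follows:

- on blocks after $i$, it equals $f$;
- on block $i$, it is the constant $c_i(f)$;
- on blocks before $i$, it equals $f'$ rotated by $c_i(f)-c_i(f')$.

Rotation invariance gives

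$$V(z_i(f,f'))+V(z_i(f',f))=V(F_if)+V(F_if')\le V(f)+V(f')+O(a).$$

The pair $(f,f')$ is determined by these two hybrids and its own two states of block $i$. So the law of $z_i$ is at most $m^{2n}e^{O(M)}\mu=e^{O(M)}\mu$.

By construction,

$$z_1=F_1f,\qquad R_iF_{i+1}z_i=R_iF_iz_{i+1}\quad(1\le i<K),$$

and $z_K$ is a global rotation of $F_Kf'$. Thus $\phi(f)-\phi(f')$ is a sum of $O(K)$ terms $\pm(\phi(z)-\phi(Sz))$, where each $z$ has law at most $e^{O(M)}\mu$. Apply Cauchy–Schwarz and (16), summing over the $m$ possible global rotations. This gives $\operatorname{Var}_\mu\phi\le e^{O(M)}\mathcal D(\phi)$.

b) The map $R_iF_{i+1}F_i$ removes the cost $H_i+H_{i+1}+I_i$. By Lemma 2c), it adds at most $\frac12(H_i+H_{i+1})+O(a)$ on the edges to the two adjacent blocks. If $s_i>1/56$, it therefore lowers $V$ by at least

$$\frac{\gamma\ell}{2\cdot56^2}-O(a)=\frac{\sqrt m\,a}{6272}-O(a).$$

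The map is at most $e^{O(M)}$-to-one. A union bound over $i$ proves b).

c) Give all users of block $i$ the phase $i/m$. Then $\Psi=aK/(2m)$ and $H\le\gamma aK/m$, so $-V\ge aK/(8m)$. Comparing with this configuration and using (12),

$$\mu\Big(-V\le\frac{aK}{16m}\Big)\le m^Ne^{-MK/(16m)}\le\frac12 .$$

Outside this event, (13) gives

$$\frac{aK}{16m}\le\Psi\le28a\sum_is_i\le28a\sqrt{\frac{2KH}{\gamma\ell}} .$$

Hence $H=\Omega(K\gamma\ell/m^2)$. ■

**Step 4: Steering the chain.** Put $J=\lceil KM\rceil$, $\lambda_j=j/J$, and $\varepsilon=1/(100J)$. The range of $\beta\Psi$ has length at most $J$, so

$$\mu_{\lambda_{j-1}}\le e\,\mu_{\lambda_j}. \tag{17}$$

A reversible chain with spectral gap $\sigma$ and stationary law $\mu$ is within total variation distance $\mu_{\min}^{-1/2}e^{-\sigma t}$ of $\mu$ at time $t$ [17]. Here $\log(1/\mu_{\min})\le e^{O(M)}$. By Lemma 3a), there is $T=e^{O(M)}$ such that each $Q^{\lambda_j}$ is within $\varepsilon$ of $\mu_{\lambda_j}$ at all times $t\ge T/2$, from every start.

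Start $Q^{\lambda_j}$ from $\mu_{\lambda_{j-1}}$. In stationarity, the flow into the bad set equals the flow out of it. So by (17), the probability of visiting the bad set by time $T$ is at most

$$e\,\mu_{\lambda_j}(\text{bad})\big(1+Te^{O(M)}\big).$$

All the implied constants are absolute. By Lemma 3b), this probability is at most $\varepsilon$ once $m$ exceeds an absolute constant $m_0$. The chains $Q^{\lambda_j}$ and $\bar Q^{\lambda_j}$ can be coupled to agree until that visit.

Now run $\bar Q^{\lambda_0},\dots,\bar Q^{\lambda_J}$ for time $T$ each, and repeat periodically. Stage $0$ has no errors, so it ends within $\varepsilon$ of $\mu_0$ from any start. By induction, throughout the second half of stage $j$, the law is within $(2j+1)\varepsilon\le3/100$ of $\mu_{\lambda_j}$.

The second halves of the stages with $j\ge J/2$ fill at least a quarter of the period. By Lemma 3c), the expected average of $H$ over each period is $\Omega(K\ell m^{-5/2})$.

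**Step 5: Removing the time dependence.** Let $p_t$ be the periodic steady state of this process, and let $\bar Q(t)$ be its rates at time $t$. With $\langle\cdot\rangle$ denoting the average over one period, define

$$\bar p_f=\langle p_t(f)\rangle,\qquad\bar q_{f,f'}=\frac{\langle p_t(f)\,\bar Q_{f,f'}(t)\rangle}{\bar p_f}.$$

Integrating the forward equation over a period shows that $\bar p$ is stationary for $\bar q$. The ratio $\bar q_{f,f'}/q_{f,f'}$ depends only on $f$ and the moving user. It is a convex combination of numbers in $[e^{-\beta\delta},e^{\beta\delta}]$.

Thus $\bar q$ arises from user errors of size $\delta$. Its gap is $\mathbb E_{\bar p}H/(Kn)=\Omega(m^{-5/2}\ell/n)$.All rates and laws here belong to the given design and pipe, so the theorem holds with $c_m=\Omega(m^{-5/2})$. ■

### C. Proof of Theorem 4

Let the states be $\mathbb Z_m$. Define digits in $\{0,\dots,m-1\}$ by

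$$u_i=f_i-2f_{i+1}\bmod m\quad(i<N),\qquad u_N=f_N .$$

The map $f\mapsto u$ is a bijection. Let $\eta\le1/8$ be a small absolute constant.

Edge $(i,i+1)$ costs $1/3$ if $u_i>2$. The last edge has a further cost of $\eta$ if $u_N=1$, and of $1/3$ if $u_N>1$. Utility is one minus cost. Let $X$ be the set of configurations with $u_i\le2$ for all $i<N$ and $u_N\le1$. The optimal configurations are those in $X$ with $u_N=0$.

User 1 adds $\delta'u_1\mathbf 1\{u_1\le2\}$ to its table, where $\delta'=\eta2^{2-N}$. This error is at most $2^{-N}$.

Put $Y=\sum_{i=1}^N2^{i-1}u_i$. A move of user $i\ge2$ within $X$ changes $u_{i-1}+2u_i$ by a multiple of $m$ of absolute value at most $6$. Since $m\ge7$, it leaves $Y$ unchanged. A move of user 1 changes $Y$ and $u_1$ by the same amount.

The chain with all exits from $X$ suppressed is therefore reversible for

$$\mu\ \propto\ e^{\beta(x+\delta'Y)}\ \propto\ \exp\Big(\beta\eta u_N+\beta\delta'\sum_{i<N}2^{i-1}u_i\Big).$$

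In particular, $\mu(u_N=1)\ge1/2$, and $\mu$ varies by a factor of at most $e^{5\beta\eta}$.

This restricted chain is irreducible. To see this, take the lowest nonzero digit $u_i$ and let user $i$ decrease it by one. If $i>1$, this changes $u_{i-1}$ from $0$ to $2$. The move stays in $X$ and decreases $\sum_i3^iu_i$, so repeating it reaches $u=0$.

We have $|X|\le3^N$, and every positive rate within $X$ is at least $e^{-O(\beta\eta)}/m$. Joining each pair of states by a simple path bounds the inverse spectral gap by $m\,e^{O(N+\beta\eta)}$. So the restricted chain is within $1/8$ of $\mu$ at some time $T=m\,e^{O(N+\beta\eta)}$, from every start.

The total rate of leaving $X$ from any of its states is at most $Nm\,e^{-\beta/3+O(\beta\eta)}$. Choose $\eta$ small and then $C$ large. For $\beta\ge CN$, the probability of leaving $X$ by time $T$ is at most $1/8$.

From any optimal configuration, the actual chain thus has $u_N=1$ at time $T$ with probability at least $1/4$. If $p$ is the stationary probability of being optimal, then $1-p\ge p/4$, so $1-p\ge1/5$. Every nonoptimal configuration loses at least $\eta$. Hence $\operatorname{gap}\ge\eta/(5N)$. ■
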